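\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand\C{{\mathbb C}}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\mnd{{\mathbb M}_n^d}
\newcommand\com{{\mathfrak C}}
\newcommand\vn{{\mathfrak V}_n}
\newcommand\cj{{\mathcal J}}
\newcommand\orb{{\mathcal O}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\vol{vol}
\DeclareMathOperator\ran{ran}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\mult{mult}
\DeclareMathOperator\dist{dist}

\title{How far from normal is a random commuting pair?}
\author{Claude}
\date{Autonomous unpublished manuscript}

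\begin{document}
\maketitle

\begin{abstract}
Let $(X^1,X^2)$ be a pair of commuting complex $n$-by-$n$ matrices, sampled from Hausdorff measure on the commuting variety with the weight $e^{-\|X\|_F^2}$. We prove that the spectral distribution of the self-commutator $\frac1n\sum_r[X^r,(X^r)^*]$ converges almost surely to the law with $R$-transform $\frac{4z}{1-z^2}-\frac{2z}{4-z^2}$, and that its norm converges to $4.195\ldots$. In particular the pair stays a macroscopic distance from the normal pairs. We also identify the joint eigenvalue density of the pair with the Gaussian volume of a similarity orbit, and deduce that it is bounded and does not vanish at collisions. In contrast, homogeneous holomorphic constraints of codimension $O(n)$ do not change the limiting $*$-moments of a Gaussian tuple. This answers a question of McCarthy on random nilpotent matrices.
\end{abstract}

\section{Introduction}

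\subsection{Overview}

McCarthy \cite{mcc} proposed a model for random matrices that obey algebraic relations: take Hausdorff measure on the set of solutions, and multiply it by a Gaussian weight. For commuting Hermitian $d$-tuples he found the joint eigenvalue density and its limit as the size $n$ grows. For general commuting tuples he expressed the density, when the variety is irreducible, as an integral of two Jacobian determinants, and he evaluated this integral for $n=2$. We know of no limit theorem for the non-Hermitian commuting pair.

A commuting pair of normal matrices is the same thing as a commuting $4$-tuple of Hermitian matrices, and is determined up to unitary equivalence by its eigenvalues. So what separates the unsolved model from a solved one is the failure of normality. The purpose of this note is to determine how badly normality fails.

\subsection{How should non-normality be measured?}

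Let $\mnd$ be the space of $d$-tuples $X=(X^1,\dots,X^d)$ of complex $n$-by-$n$ matrices, with Frobenius norm $\|X\|_F$. By a {\em cone} we shall mean a complex algebraic set of positive dimension that is invariant under scalar multiplication. A {\em Gaussian point} of a cone $\vn\subseteq\mnd$ is a random variable whose law is proportional to $e^{-\|X\|_F^2}\,dX$, where $dX$ is Hausdorff measure of the dimension of $\vn$. This is the model of \cite{mcc} with $\gamma=1$; other values of $\gamma$ only rescale $X$. Our main example is
\[
\com_n=\{(X^1,X^2)\in{\mathbb M}_n^2:\ X^1X^2=X^2X^1\}.
\]
The {\em self-commutator} of $X$ is the traceless Hermitian matrix
\[
M(X)=\sum_{r=1}^d \big(X^r(X^r)^*-(X^r)^*X^r\big).
\]
If $X$ is upper triangular, the first $k$ diagonal entries of $M(X)$ add up to $\sum_r\sum_{i\le k<j}|X^r_{ij}|^2$. Thus a commuting tuple has $M(X)=0$ exactly when all its members are normal.

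\begin{question}\label{q1}
If $X_n$ is a Gaussian point of $\com_n$, what does the spectrum of $M(X_n)$ look like for large $n$?
\end{question}

\subsection{Why is this question accessible?}

The map $M$ is the moment map for unitary conjugation. For this reason the Laplace transform of its law is, up to an explicit factor, an algebraic invariant of the cone, its multidegree. Exact formulas for the multidegree of $\com_n$ were found by Knutson and Zinn-Justin \cite{kzj}, building on a degeneration of Knutson \cite{kn}, and by Garbali and Zinn-Justin \cite{gzj}. These are iterated divided differences, or sums over families of lattice paths, and their asymptotics are not apparent. We do not use them. We follow \cite{kn} in degenerating $\com_n$, but we split off only one row and column. This determines the Laplace transform of one diagonal entry of $M$ up to a factor that is linear in $n$.

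Eigenvalue distributions of moment maps were computed in fixed dimension, for quantum marginals, in \cite{cdkw}. Bufetov and Gorin \cite{bg} derive limit shapes from generating functions, but their method needs control of derivatives, which our estimate does not give. We replace it by a concentration inequality, which we deduce from Okounkov's theorem on the log-concavity of multiplicities \cite{ok}. The limit is then identified by the spherical integral asymptotics of Guionnet and Ma\"{\i}da \cite{gm}. The idea of bounding the top eigenvalue by an averaged spherical integral comes from Guionnet and Husson \cite{gh}.

\section{Main results}

Almost sure statements below hold however the variables $X_n$ are placed on a common probability space.

\subsection{Main results: the self-commutator}

Define
\begin{equation}\label{eqR}
R(z)=\frac{4z}{1-z^2}-\frac{2z}{4-z^2},\qquad K(z)=\frac1z+R(z)=\frac{4+9z^2-z^4}{z(1-z^2)(4-z^2)},
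\end{equation}
and let $b=\min_{0<z<1}K(z)=4.195\ldots$. Here is the answer to Question \ref{q1}.

\begin{theorem}\label{thmA}
There is a unique compactly supported probability measure $\nu$ whose $R$-transform is $R$. It is symmetric, its support is $[-b,b]$, and it has a density bounded by $1/\pi$. If $X_n$ is a Gaussian point of $\com_n$, then almost surely the empirical spectral distribution of $\frac1nM(X_n)$ converges weakly to $\nu$, and its largest and smallest eigenvalues converge to $b$ and $-b$.
\end{theorem}

In particular $n^{-3}\|M(X_n)\|_F^2\to7/2$. For two independent Ginibre matrices the corresponding limit is $4$. So imposing commutativity removes half of $\|X\|_F^2$, which drops from about $2n^2$ to about $n^2$, but only one eighth of $\|M(X)\|_F^2$.

The law $\tau$ of the self-commutator of one circular operator has $R$-transform $2z/(1-z^2)$ \cite{ns}. If $\tau'$ is $\tau$ dilated by $\frac12$, then \eqref{eqR} says that $\nu\boxplus\tau'=\tau\boxplus\tau$. Each matrix contributes a free summand, and the relation takes one away.

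\begin{corollary}\label{corB}
Let $X_n$ be a Gaussian point of $\com_n$, with joint eigenvalues $\lambda_1,\dots,\lambda_n\in\C^2$. Let $y_0>0$ satisfy $y_0^2=(\sqrt{97}-9)/2$, and put
\[
\eta=\frac1{2\pi}\Big(\frac{12y_0}{1+y_0^2}-\frac{16}3\arctan y_0+\frac{23}3\arctan\frac{y_0}2\Big)=0.7676\ldots.
\]
Then almost surely
\begin{align*}
\liminf_{n\to\infty}\ \frac1{n^2}\min_Z\|X_n-Z\|_F^2&\ \ge\ \tfrac12\big(1-\sqrt{1-\eta^2}\big)=0.179\ldots,\\
\limsup_{n\to\infty}\ \frac1{n^2}\sum_{j=1}^n|\lambda_j|^2&\ \le\ \sqrt{1-\eta^2}=0.640\ldots,
\end{align*}
where $Z$ ranges over all pairs of normal matrices, commuting or not.
\end{corollary}

\subsection{Main results: the joint eigenvalues}

For $\lambda\in(\C^2)^n$ with distinct entries, let $\orb_\lambda$ be the set of commuting pairs whose joint eigenvalues are the $\lambda_j$. It is a single similarity orbit, and a closed complex submanifold of dimension $n^2-n$.

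\begin{theorem}\label{thmC}
Let $n\ge2$. The joint eigenvalues of a Gaussian point of $\com_n$, listed in random order, have density
\begin{equation}\label{eqrho}
\rho_n(\lambda)=\frac{1}{n!\,\pi^{n^2+n}\deg\com_n}\int_{\orb_\lambda}e^{-\|X\|_F^2}\,dX,
\end{equation}
where $dX$ is Hausdorff measure on $\orb_\lambda$. There is $c_n>0$ such that, whenever the $\lambda_j$ are distinct,
\begin{equation}\label{eqrho2}
c_ne^{-2|\lambda|^2}\le\rho_n(\lambda)\le\pi^{-2n},\qquad\text{and}\qquad\rho_n(s\lambda)\ge\rho_n(\lambda)\quad\text{for }0<s\le1.
\end{equation}
\end{theorem}

Thus the density neither vanishes nor blows up when eigenvalues collide. This could be seen for $n=2$ from the formula in \cite[Section 5.5]{mcc}. The monotonicity in \eqref{eqrho2}, together with Corollary \ref{corB}, gives
\[
\Prob\Big(\sum_j|\lambda_j|^2\le\delta n^2\Big)\ \ge\ \delta^{2n}\,\Prob\Big(\sum_j|\lambda_j|^2\le n^2\Big)=(1-o(1))\,\delta^{2n},\qquad0<\delta\le1.
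\]
For a commuting Hermitian $4$-tuple and $\delta<\frac12$, the same probability is at most $e^{-cn^2}$, since there $\sum|\lambda_j|^2$ has a Gamma distribution of shape $(n^2+3n)/2$.

We do not determine the limiting distribution of the joint eigenvalues of $X_n/\sqrt n$, which is asked for in \cite[Section 1.3]{mcc}. Corollary \ref{corB} excludes the direct analogue of the circular law, volume measure on the unit ball of $\C^2$, whose second moment is $2/3$. It does not exclude area measure on a smaller sphere.

\subsection{Main results: fewer relations}

The cone $\com_n$ has codimension $n^2-n$. With $O(n)$ constraints, nothing like Theorem \ref{thmA} happens.

\begin{theorem}\label{thmD}
Fix $d$. Let $\vn\subseteq\mnd$ be cones of pure codimension $O(n)$, and let $X_n$ be a Gaussian point of $\vn$. Then almost surely $X_n/\sqrt n$ converges in $*$-moments to a free family of $d$ standard circular operators.
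\end{theorem}

The nilpotent matrices form an irreducible cone of codimension $n$. So a random nilpotent matrix is asymptotically circular, which answers another question from \cite[Section 1.3]{mcc}. The closest earlier result we know is Klartag's lower bound for the Gaussian measure of a tube around the zero set of a holomorphic map \cite{kl}. Our argument is different, and concerns the weighted Hausdorff measure on the set itself.

\section{Known results}

From now on, the dimension of a variety is its complex dimension.

\subsection{Gaussian volumes}\label{ssvol}

Give the coordinates of $\C^p$ positive weights $w_1,\dots,w_p$. Let $Y\subseteq\C^p$ be a cone of pure dimension $m$ whose ideal is also homogeneous for these weights, and let $\C[Y]_a$ be the part of its coordinate ring of weight $a$. Then
\begin{equation}\label{eqDH}
\vol(Y):=\frac1{\pi^m}\int_Ye^{-\sum w_j|x_j|^2}dx\ =\ \lim_{\varepsilon\to0^+}\varepsilon^m\sum_ae^{-\varepsilon a}\dim\C[Y]_a.
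\end{equation}
This is the Duistermaat--Heckman formula for a possibly singular projective variety, written on the cone over it \cite{ro,bp}; see also \cite[Section 3.1]{ok2}. The right-hand side is the multidegree of $Y$ divided by $\prod w_j$. Extend $\vol$ linearly to cycles. We shall use two standard properties of multidegrees \cite[Chapter 8]{ms}.
\begin{itemize}
\item[(V1)] If $f$ is a homogeneous polynomial of weight $a$ that vanishes on no component of $Y$, then the cycle cut out on $Y$ by $f$ has volume $a\vol(Y)$.
\item[(V2)] The flat limit of $Y$ under a one-parameter group of diagonal matrices has dimension $m$, and its $m$-dimensional cycle has volume $\vol(Y)$.
\end{itemize}

If $H=\diag(h_1,\dots,h_n)$ is real, then $\tr(HM(X))=\sum_{r,i,j}(h_i-h_j)|X^r_{ij}|^2$. So if $X$ is a Gaussian point of an irreducible similarity invariant cone $\vn$, and all $|h_i-h_j|<1$, then
\begin{equation}\label{eqLap}
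\E\,e^{\tr(HM(X))}=\frac{\vol_h(\vn)}{\vol_0(\vn)},
\end{equation}
where $\vol_h$ gives $X^r_{ij}$ the weight $1-h_i+h_j$.

Next, let $Y\subseteq\C^p$ be any algebraic set of pure dimension $m$, and let $x_0\in\C^p$. The volume of $Y\cap B(x_0,r)$, divided by that of a ball of radius $r$ in $\C^m$, is non-decreasing in $r$, tends to $\deg Y$, and is at least $1$ if $x_0\in Y$ \cite[Chapter 3]{ch}. Put
\[
\Theta_Y(x_0,t)=\frac1{(\pi t)^m}\int_Ye^{-|x-x_0|^2/t}\,dx.
\]
This is the average of that ratio at $r=\sqrt{ty}$ against $y^me^{-y}dy/m!$. Hence:
\begin{itemize}
\item[(V3)] $\Theta_Y(x_0,t)$ is non-decreasing in $t$ and at most $\deg Y$. It is at least $1$ if $x_0\in Y$. If $Y$ is a cone, then $\Theta_Y(0,t)=\deg Y$.
\end{itemize}

\subsection{Multiplicities}

Let $\vn\subseteq\mnd$ be an irreducible similarity invariant cone. Let $GL(n,\C)$ act on $\C[\vn]$ by $(gf)(X)=f(g^TX(g^T)^{-1})$, so that $e^H$ multiplies $X^r_{ij}$ by $e^{h_i-h_j}$. Let $\mult(k,\kappa)$ be the multiplicity, in degree $k$, of the irreducible representation with highest weight $\kappa$. The following is due to Okounkov \cite{ok}; for this form see \cite[Theorem 1.7 and Section 4]{kk}.

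\begin{theorem}\label{thmOk}
There are a convex body $\Omega$, of some dimension $e\ge0$, and a linear map $\phi$ such that $\phi(\Omega)\subset\R^n$ is the closed convex hull of $\{\kappa/k:k\ge1,\ \mult(k,\kappa)>0\}$, and the measures $k^{-e}\sum_\kappa\mult(k,\kappa)\,\delta_{\kappa/k}$ converge weakly to a positive multiple of the image under $\phi$ of Lebesgue measure on $\Omega$.
\end{theorem}

\subsection{Spherical integrals}

For a compactly supported probability measure $\mu$ on $\R$, let $G_\mu(\zeta)=\int(\zeta-x)^{-1}d\mu(x)$. The $R$-transform $R_\mu$ is defined by $R_\mu(G_\mu(\zeta))+1/G_\mu(\zeta)=\zeta$. It is analytic near $0$, and it determines $\mu$. For a Hermitian $n$-by-$n$ matrix $A$ and $\theta>0$, let $I_n(\theta,A)$ be the average of $e^{n\theta\langle Au,u\rangle}$ over the unit sphere of $\C^n$.

\begin{theorem}[Guionnet and Ma\"{\i}da \cite{gm}]\label{thmGM}
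Suppose that the spectral distributions of $A_n$ converge weakly to $\mu$, and that the extreme eigenvalues have finite limits, the largest tending to $y$. Then
\[
\lim_{n\to\infty}\frac1n\log I_n(\theta,A_n)=
\begin{cases}
\int_0^\theta R_\mu(z)\,dz,&\theta<G_\mu(y+),\\[3pt]
\theta y-1-\int\log\big(\theta(y-x)\big)\,d\mu(x),&\theta>G_\mu(y+).
\end{cases}
\]
\end{theorem}

\subsection{Other results}\label{ssother}

The variety $\com_n$ is irreducible of dimension $n^2+n$ \cite{mt}. At a point where $X^1$ has distinct eigenvalues, the equations $[X^1,X^2]=0$ have a differential of rank $n^2-n$. So they define a smooth scheme there, with tangent space
\begin{equation}\label{eqtan}
\{Z:\ [X^1,Z^2]=[X^2,Z^1]\}.
\end{equation}
The variety ${\mathfrak N}_\ell^2$ of commuting pairs of nilpotent $\ell$-by-$\ell$ matrices is irreducible of dimension $\ell^2-1$ \cite{ba}.

Marginals of log-concave measures are log-concave \cite{pr}. If a probability measure on a Euclidean space has density $e^{-W}$, where $W-c|x|^2/2$ is convex with values in $(-\infty,\infty]$, then a $1$-Lipschitz function differs from its mean by more than $s$ with probability at most $2e^{-cs^2/2}$ \cite{bl}.

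\section{One diagonal entry of the self-commutator}

Let
\[
\Lambda(z)=\int_0^zR=\log\frac{1-z^2/4}{(1-z^2)^2},\qquad-1<z<1.
\]
The goal of this section is the following estimate.

\begin{theorem}\label{thmLap}
Let $n\ge2$, and let $X$ be a Gaussian point of $\com_n$. For $-1<z<1$,
\[
\Big|\log\E\,e^{zM(X)_{nn}}-(n-1)\Lambda(z)\Big|\ \le\ \log\frac{n+1}2.
\]
\end{theorem}

\subsection{Splitting off a row and a column}

Put $N=n-1$ and $D=n^2+n=N^2+3N+2$. Write
\[
X^r=\begin{pmatrix}A^r&u^r\\v^r&a^r\end{pmatrix},\qquad T^r=A^r-a^rI,
\]
where $A^r$ is $N$-by-$N$. Then $X$ commutes if and only if $[A^1,A^2]=u^2v^1-u^1v^2$, the $2N$ equations
\begin{equation}\label{eqlin}
T^1u^2=T^2u^1,\qquad v^1T^2=v^2T^1
\end{equation}
hold, and the quadratic form $q=v^1u^2-v^2u^1$ vanishes. Define
\[
S=\{(A,a,u,v):\ A\in\com_N\text{ and \eqref{eqlin} holds}\}.
\]
Given $A\in\com_N$ and $a\in\C^2$, the pair $T$ is similar to $T_0\oplus T'$, where $T_0$ is a nilpotent pair, of size $\ell\ge0$ say, and $0$ is not a joint eigenvalue of $T'$. The number $\ell$ is upper semicontinuous. Let $S_0$, $S_1$ and $S_{\ge2}$ be the parts of $S$ where $\ell=0$, $\ell=1$ and $\ell\ge2$.

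The solutions $(u,v)$ of \eqref{eqlin} form a vector space of dimension $2N+s+t$, where
\[
s=\dim(\ker T^1\cap\ker T^2),\qquad t=\operatorname{codim}(\ran T^1+\ran T^2).
\]
Some linear combination of the members of $T'$ is invertible, so $s$ and $t$ depend only on $T_0$. By counting dimensions, the solutions in the block $T'$ are exactly $u^r=(T')^rx$, $v^r=y(T')^r$, for a column $x$ and a row $y$. They contribute nothing to $q$.

\begin{lemma}\label{lemdim}
The sets $S_0$ and $S_1$ are irreducible, of dimension at most $D$. Moreover
\[
\dim S_{\ge2}\le D-1,\qquad\dim\big(S_{\ge2}\cap\{q=0\}\big)\le D-2.
\]
\end{lemma}

\begin{proof}
Let $\Sigma\subseteq{\mathfrak N}^2_\ell$ be a similarity invariant constructible set on which $s$ and $t$ are constant. (For $\ell=0$ it is a point.) The pairs $(A,a)$ with $T_0\in\Sigma$ form the image of an open subset of $GL(N,\C)\times\Sigma\times\com_{N-\ell}\times\C^2$ under
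\[
(g,T_0,T',a)\ \mapsto\ \big(g(T_0\oplus T')g^{-1}+aI,\ a\big).
\]
This map is constant on the orbits of a free action of $GL(\ell,\C)\times GL(N-\ell,\C)$. So its image has dimension at most $N^2+N+2-\ell^2-\ell+\dim\Sigma$. The part of $S$ above the image therefore has dimension at most $D-\delta$, where
\[
\delta=\ell^2+\ell-\dim\Sigma-s-t.
\]
For $\ell=0$ or $1$, the set $\Sigma$ is a point, $s=t=\ell$ and $\delta=0$. In these cases $S_\ell$ is a vector bundle over an irreducible base, which proves the first assertion.

Let $\ell\ge2$. We shall cover ${\mathfrak N}^2_\ell$ by finitely many sets $\Sigma$, for each of which either $\delta\ge2$, or else $\delta\ge1$ and $q$ does not vanish identically on any fibre. This will finish the proof.

Suppose first that $T_0$ has no zero direct summand. Then its common kernel lies in the sum of its ranges. Indeed, a common null vector outside that sum would be complemented by a hyperplane containing the sum, and such a hyperplane is invariant. Hence $s+t\le\ell$. The condition $(s,t)\ne(1,1)$ defines a proper closed subset of ${\mathfrak N}^2_\ell$, so in that case $\dim\Sigma\le\ell^2-2$ and $\delta\ge2$. If $(s,t)=(1,1)$, then $\delta\ge\ell-1$, and only $\ell=2$ needs more thought. In that case $T_0=(c^1J,c^2J)$ with $J\ne0$ nilpotent and $c\ne0$. Choose $f\in\C^2$ not parallel to $c$, a row $y$ with $yJ=0$, and a column $x$ with $yx\ne0$. Then $u^r=c^rx$, $v^r=f^ry$ solves \eqref{eqlin}, and $q=(f^1c^2-f^2c^1)yx\ne0$.

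Suppose next that $T_0$ is similar to $0_j\oplus T_1$, where $j\ge1$ and $T_1$ has no zero summand. The components of $u$ and $v$ in the zero block are unconstrained, so $q$ does not vanish on the fibre. By the previous paragraph $s+t\le2j+(\ell-j)$. If $j<\ell$, the same count of orbits as above gives
\[
\dim\Sigma\le\ell^2+\big((\ell-j)^2-1\big)-j^2-(\ell-j)^2=\ell^2-j^2-1,
\]
so $\delta\ge j^2-j+1\ge1$. If $j=\ell$, then $\delta=\ell^2-\ell\ge2$.
\end{proof}

Let $Y_0$ and $Y_1$ be the closures of $S_0$ and $S_1$.

\begin{lemma}\label{lemcomp}
The components of $S$ are $Y_0$ and $Y_1$, and both have dimension $D$. The form $q$ vanishes on $Y_0$ but not on $Y_1$. The scheme defined by $[A^1,A^2]=0$ and \eqref{eqlin} is smooth at a general point of each component.
\end{lemma}

\begin{proof}
The set $S$ is cut out by $2N$ equations in $\com_N\times\C^2\times\C^{4N}$, which is irreducible of dimension $D+2N$. So every component has dimension at least $D$. We have seen that $q=0$ on $S_0$. On $S_1$,
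\begin{equation}\label{eqq}
q=v_0^1u_0^2-v_0^2u_0^1,
\end{equation}
where $u_0,v_0\in\C^2$ are the unconstrained components of $u$ and $v$ in the block $T_0=0$. The first two assertions now follow from Lemma \ref{lemdim}.

Let $A$ be diagonal, with $A^1$ having distinct entries. By Subsection \ref{ssother}, it suffices to find a point above $A$ in each component where the equations \eqref{eqlin} have independent differentials. On $S_0$ their derivatives in $(u,v)$ are already independent. For $S_1$, let $a$ be the first joint eigenvalue of $A$. The derivatives in $(u,v)$ of the last $N-1$ equations of each system are independent. The first equation of each system has zero derivative in $(u,v)$, and their derivatives in $a$ are
\[
u_0^1\,da^2-u_0^2\,da^1,\qquad v_0^2\,da^1-v_0^1\,da^2.
\]
These are independent when $q\ne0$.
\end{proof}

\begin{lemma}\label{lemF}
The cycle cut out on $Y_1$ by $q$ is a variety $F$, with multiplicity one, and $F\subseteq Y_0\cap\{\det T^1=0\}$.
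\end{lemma}

\begin{proof}
Every component of $Y_1\cap\{q=0\}$ has dimension $D-1$, and $Y_1\setminus S_1\subseteq S_{\ge2}$. By Lemma \ref{lemdim}, every component meets $S_1$. By \eqref{eqq}, $q$ is a quadratic form of rank $4$ on each fibre of the vector bundle $S_1$. So its zero set in $S_1$ is irreducible, and at a general point of it $S_1$ is smooth and $dq\ne0$. This proves the first assertion. Clearly $\det T^1=0$ on $S_1$.

It remains to show that a point of $S_1$ with $q=0$ lies in $Y_0$. By \eqref{eqq}, we have $u_0=\alpha c$ and $v_0=\beta c$ for some non-zero $c\in\C^2$. The other components of $u$ and $v$ are $T'x$ and $yT'$. Replace $a$ by $a-\varepsilon c$. Then $T$ becomes $T_\varepsilon=\varepsilon c\oplus(T'+\varepsilon cI)$, which has $\ell=0$ for small $\varepsilon\ne0$. The vectors
\[
u_\varepsilon=T_\varepsilon\begin{pmatrix}\alpha/\varepsilon\\x\end{pmatrix},\qquad v_\varepsilon=(\beta/\varepsilon,\ y)\,T_\varepsilon
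\]
give points of $S_0$, and these converge to the given point.
\end{proof}

\subsection{Comparing volumes}

\begin{proof}[Proof of Theorem \ref{thmLap}]
Take $H=\diag(0,\dots,0,z)$ in \eqref{eqLap}. The entries of $A$ and $a$ then have weight $1$, those of $u$ have weight $1+z$, and those of $v$ have weight $1-z$.

Consider the flat limit, as $\varepsilon\to0$, of $\{(A,a,u,v):(A,a,\varepsilon u,v)\in\com_n\}$. Its ideal contains the entries of $[A^1,A^2]$, the equations \eqref{eqlin}, and $q$. By Lemma \ref{lemcomp}, its only possible component of dimension $D$ is $Y_0$, with multiplicity one. So (V2) gives
\begin{equation}\label{eqv1}
\vol(\com_n)=\vol(Y_0).
\end{equation}
The cone $\com_N\times\C^2\times\C^{4N}$ has volume $(1-z^2)^{-2N}\deg\com_N$. Half of the equations \eqref{eqlin} have weight $2+z$, and half have weight $2-z$. They are homogeneous, and together they lower the dimension by $2N$, so each successive intersection is proper. By Lemma \ref{lemcomp} the resulting cycle is $Y_0+Y_1$, and (V1) gives
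\begin{equation}\label{eqv2}
\vol(Y_0)+\vol(Y_1)=\frac{(4-z^2)^N}{(1-z^2)^{2N}}\deg\com_N=4^Ne^{N\Lambda(z)}\deg\com_N.
\end{equation}
The form $q$ has weight $2$. The polynomial $\det T^1$ has weight $N$, and does not vanish on $Y_0$. By Lemma \ref{lemF}, $F$ is a component of the effective cycle that it cuts out on $Y_0$. As volumes are positive, two more applications of (V1) give
\begin{equation}\label{eqv3}
2\vol(Y_1)=\vol(F)\le N\vol(Y_0).
\end{equation}
Combining \eqref{eqv1}, \eqref{eqv2} and \eqref{eqv3}, we get
\[
\frac2{n+1}\ \le\ \frac{\vol(\com_n)}{4^Ne^{N\Lambda(z)}\deg\com_N}\ \le\ 1.
\]
Use this at $z$ and at $0$ in \eqref{eqLap}.
\end{proof}

\section{The spectrum of the self-commutator}

The first two subsections apply to any irreducible similarity invariant cones $\vn\subseteq\mnd$. Let $X_n$ be a Gaussian point of $\vn$, let $A_n=\frac1nM(X_n)$, and let $\nu_n$ be the empirical spectral distribution of $A_n$. The law of $A_n$ is unitarily invariant.

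\subsection{Concentration}

\begin{lemma}\label{lemlc}
There is a set ${\mathcal P}$ of pairs $i<j$, and a linear subspace
\[
{\mathcal L}\subseteq\Big\{x\in\R^n:\ \sum x_j=0,\ \ x_i=x_j\text{ whenever }i<j,\ (i,j)\notin{\mathcal P}\Big\},
\]
such that the decreasingly ordered eigenvalues of $A_n$ have a density $\Delta(x)e^{-W(x)}$ on ${\mathcal L}$. Here $\Delta(x)=\prod_{(i,j)\in{\mathcal P}}(x_i-x_j)$, and $W:{\mathcal L}\to(-\infty,\infty]$ is convex.
\end{lemma}

\begin{proof}
The assertion is unaffected by scaling, so we work with $M=M(X_n)$. In the notation of Theorem \ref{thmOk}, let ${\mathcal L}$ be the span of $\phi(\Omega)$, and let ${\mathcal P}$ consist of the pairs $i<j$ for which $x_i-x_j$ is not identically zero on ${\mathcal L}$. Scalar matrices act trivially, so $\sum x_j=0$ on ${\mathcal L}$. Highest weights are dominant, so $\Delta>0$ on the relative interior of $\phi(\Omega)$.

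Let $s_\kappa$ be the character with highest weight $\kappa$. For $\max|h_j|<\frac12$, put
\[
\chi(\varepsilon,H)=\sum_{k\ge0}e^{-\varepsilon k}\sum_\kappa\mult(k,\kappa)\,s_\kappa(e^{\varepsilon H}).
\]
By \eqref{eqDH} and \eqref{eqLap}, $\E e^{\tr(HM)}$ is the limit of $\chi(\varepsilon,H)/\chi(\varepsilon,0)$ as $\varepsilon\to0^+$.

Weyl's formula says that $s_\kappa(I)=\prod_{i<j}(\kappa_i-\kappa_j+j-i)/(j-i)$. When $\mult(k,\kappa)>0$, the factors with $(i,j)\notin{\mathcal P}$ equal $1$. So $\varepsilon^{|{\mathcal P}|}s_\kappa(I)\to c\,\Delta(x)$ as $\varepsilon\to0$ and $\varepsilon\kappa\to x$. In the same limit, the Harish-Chandra--Kirillov character formula gives
\[
\frac{s_\kappa(e^{\varepsilon H})}{s_\kappa(I)}\ \longrightarrow\ \Psi(x,H):=\int_{{\mathcal U}(n)}e^{\tr(HU\diag(x)U^*)}\,dU.
\]
Both limits are locally uniform. In degree $k$, the ratio on the left is at most $e^{2\varepsilon k\max|h_j|}$. Regard $\chi$ as a Riemann sum in $t=\varepsilon k$. Theorem \ref{thmOk} and dominated convergence give
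\[
\varepsilon^{e+|{\mathcal P}|+1}\chi(\varepsilon,H)\ \longrightarrow\ c'\int_0^\infty\!\!\int_\Omega\exp(-t)\,\Delta(\phi(t\xi))\,\Psi(\phi(t\xi),H)\ t^e\,d\xi\,dt,
\]
where $c'>0$ does not depend on $H$.

The law of a unitarily invariant Hermitian random matrix is determined by its Laplace transform at small diagonal $H$. Also $t^ed\xi\,dt$ is Lebesgue measure on the convex cone $\{(t,t\xi):t\ge0,\ \xi\in\Omega\}$. So the law of the ordered eigenvalues of $M$ is proportional to $\Delta$ times a linear image of a log-concave measure on this cone. By Pr\'ekopa's theorem, that image has a log-concave density on ${\mathcal L}$.
\end{proof}

The factor $\Delta$ is enough to force concentration at speed $n^2$, whatever $W$ may be.

\begin{proposition}\label{prconc}
Let $L>0$ and let $f:\R\to\R$ be $1$-Lipschitz. Conditionally on $\|A_n\|\le L$, the variable $\int f\,d\nu_n$ differs from its conditional mean by more than $s$ with probability at most $2e^{-n^2s^2/(8L^2)}$.
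\end{proposition}

\begin{proof}
Conditioning restricts the density in Lemma \ref{lemlc} to the convex set $[-L,L]^n$. There the second derivative of $-\log\Delta$ in a direction $v\in{\mathcal L}$ is
\[
\sum_{(i,j)\in{\mathcal P}}\frac{(v_i-v_j)^2}{(x_i-x_j)^2}\ \ge\ \frac1{4L^2}\sum_{i<j}(v_i-v_j)^2=\frac{n|v|^2}{4L^2}.
\]
The function $\frac1n\sum f(x_j)$ has Lipschitz constant at most $n^{-1/2}$. Now apply the concentration inequality of Subsection \ref{ssother}.
\end{proof}

\subsection{A general limit theorem}

Let $\dist(\mu,\mu')$ be the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz $f$. On a fixed compact interval this metrizes weak convergence.

\begin{theorem}\label{thmgen}
Let $X_n$ be Gaussian points of irreducible similarity invariant cones $\vn\subseteq\mnd$. Suppose that $\frac1n\log\E e^{zM(X_n)_{nn}}$ has a finite limit $\Lambda_0(z)$ for all real $z$ near $0$. Then there is a compactly supported probability measure $\mu$ with $\int_0^\theta R_\mu=\Lambda_0(\theta)$ for small $\theta>0$, and a constant $L$, such that almost surely $\nu_n\to\mu$ weakly and $\|A_n\|\le L$ for all large $n$.
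\end{theorem}

\begin{proof}
Say the limit exists for $|z|\le z_0$. The unit sphere of $\C^n$ has a $\frac14$-net with at most $9^{2n}$ points, and $\|A_n\|\le2\max|\langle A_nu,u\rangle|$ over this net. By unitary invariance and Markov's inequality, there is $C$ such that for large $n$ and all $L$,
\[
\Prob(\|A_n\|>L)\le e^{n(C-z_0L/2)}.
\]
Using the Cauchy--Schwarz inequality, we can fix $L$ so large that these probabilities are summable and
\[
\E\big[e^{\theta M(X_n)_{nn}};\ \|A_n\|>L\big]\to0\qquad\text{for }0<\theta\le z_0/2.
\]
Since $M(X_n)_{nn}$ has mean zero, $\E e^{\theta M(X_n)_{nn}}\ge1$. Averaging over the unitary group, we get
\begin{equation}\label{eqann}
\frac1n\log\E\big[I_n(\theta,A_n);\ \|A_n\|\le L\big]\ \longrightarrow\ \Lambda_0(\theta).
\end{equation}

Let $\bar\nu_n$ be the mean of $\nu_n$ conditional on $\|A_n\|\le L$. Up to additive constants, the $1$-Lipschitz functions on $[-L,L]$ form a compact set. So Proposition \ref{prconc} gives, for each $\delta>0$,
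\begin{equation}\label{eqconc}
\Prob\big(\|A_n\|\le L,\ \dist(\nu_n,\bar\nu_n)>\delta\big)\le C_\delta e^{-c_\delta n^2}.
\end{equation}
Let $\mu$ be the limit of a subsequence of $\bar\nu_n$, and let $0<\theta<\min(z_0/2,1/(2L))$. When $\|A_n\|\le L$ we have $I_n(\theta,A_n)\le e^{n\theta L}$, so the event in \eqref{eqconc} makes a negligible contribution to \eqref{eqann}. For $\max\operatorname{supp}\mu\le y\le L$ we have $G_\mu(y+)\ge1/(2L)>\theta$. Therefore Theorem \ref{thmGM}, applied along subsequences, shows that
\[
\frac1n\log I_n(\theta,A)=\int_0^\theta R_\mu+o(1)
\]
as $n\to\infty$ and then $\delta\to0$, uniformly over matrices $A$ of norm at most $L$ whose spectral distribution is within $2\delta$ of $\mu$. Comparing with \eqref{eqann}, we get $\int_0^\theta R_\mu=\Lambda_0(\theta)$.

This determines $\mu$, so the whole sequence $\bar\nu_n$ converges to $\mu$. The result follows from \eqref{eqconc} and the Borel--Cantelli lemma.
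\end{proof}

\subsection{Commuting pairs}

\begin{proof}[Proof of Theorem \ref{thmA}]
Theorems \ref{thmLap} and \ref{thmgen} give the existence of $\nu$ and the weak convergence. The map $X\mapsto((X^1)^*,(X^2)^*)$ is an isometry of $\com_n$ that changes the sign of $M$. So $\nu$ is symmetric, and among the extreme eigenvalues we need only treat the largest.

Write $G=G_\nu$. By analytic continuation, $K(G(\zeta))=\zeta$ off the support of $\nu$. A calculation gives
\[
\operatorname{Im}K(e^{i\vartheta})=\sin\vartheta\,\Big(\frac2{\sin^2\vartheta}-1-\frac{10}{9+16\sin^2\vartheta}\Big),
\]
and the factor in parentheses is positive. If $\operatorname{Im}\zeta>0$, then $\operatorname{Im}G(\zeta)<0$ while $\operatorname{Im}K(G(\zeta))>0$, so $|G(\zeta)|\ne1$. As $G$ vanishes at infinity, $|G|<1$ on the upper half-plane. By Stieltjes inversion, $\nu$ has a density bounded by $1/\pi$.

If $x$ is real and outside the support, then $G(x)\in[-1,1]$, so $|x|=|K(G(x))|\ge b$. Thus the support contains $[-b,b]$. For the other inclusion, note that $R(z)=\sum_{k\ge1}(4-2\cdot4^{-k})z^{2k-1}$. So $K$ is strictly convex on $(0,1)$; let $z_*$ be its minimum point. To the right of the support, $G$ is positive, tends to $0$ at infinity, and cannot take the value $z_*$. So it agrees with the inverse of $K:(0,z_*)\to(b,\infty)$. This inverse is real analytic on all of $(b,\infty)$. If the right endpoint of the support exceeded $b$, Stieltjes inversion would show that $\nu$ has no mass near it, which is absurd. Hence the support is $[-b,b]$.

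Weak convergence now shows that the lower limit of the largest eigenvalue of $A_n$ is at least $b$. For the upper limit, fix $y>b$ and choose $\theta$ with $G(y)<\theta<z_*$. Then $b<K(\theta)<y$. Define
\[
\Phi_\theta(w)=\theta w-1-\int\log\big(\theta(w-x)\big)\,d\nu(x),\qquad w>b.
\]
Its derivative $\theta-G(w)$ vanishes at $K(\theta)$ and is positive beyond that point. The function $\theta\mapsto\Phi_\theta(K(\theta))$ has derivative $K(\theta)-1/\theta=R(\theta)$ on $(0,z_*)$, and tends to $0$ with $\theta$. So it equals $\Lambda(\theta)$, and consequently
\[
3\sigma:=\Phi_\theta(y)-\Lambda(\theta)>0.
\]
Take $L$ from Theorem \ref{thmgen}. Let ${\mathcal E}_n$ be the event that $\|A_n\|\le L$, that $\dist(\nu_n,\nu)\le\delta$, and that $A_n$ has an eigenvalue at least $y$. By the second case of Theorem \ref{thmGM}, applied along subsequences, we can fix $\delta>0$ so that $I_n(\theta,A_n)\ge e^{n(\Phi_\theta(y)-\sigma)}$ on ${\mathcal E}_n$ for large $n$. By Theorem \ref{thmLap}, $\E I_n(\theta,A_n)\le e^{n(\Lambda(\theta)+\sigma)}$ for large $n$. So $\Prob({\mathcal E}_n)\le e^{-n\sigma}$. The first two conditions in ${\mathcal E}_n$ almost surely hold for all large $n$, so the third almost surely fails for all large $n$.
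\end{proof}

\begin{proof}[Proof of Corollary \ref{corB}]
Let $X\in\com_n$, and let $P$ be the spectral projection of $M(X)$ for $(0,\infty)$. Put $\alpha=\|PXP^\perp\|_F$ and $\beta=\|P^\perp XP\|_F$. Then $p:=\tr(PM(X))=\alpha^2-\beta^2$. We have $(\alpha-\beta)^2=w-\sqrt{w^2-p^2}$ with $w=\alpha^2+\beta^2\le\|X\|_F^2$. This expression decreases with $w$, so
\begin{equation}\label{eqab}
(\alpha-\beta)^2\ \ge\ \|X\|_F^2-\sqrt{\|X\|_F^4-p^2}.
\end{equation}
If $Z$ is a pair of normal matrices, then $\|PZP^\perp\|_F=\|P^\perp ZP\|_F$. Hence $\|X-Z\|_F^2\ge\frac12(\alpha-\beta)^2$. Next, conjugate $X$ by $tP+P^\perp$ with $t>0$. Schur's inequality gives
\[
\sum|\lambda_j|^2\le\|X\|_F^2+(t^2-1)\alpha^2+(t^{-2}-1)\beta^2,
\]
and the infimum over $t$ is $\|X\|_F^2-(\alpha-\beta)^2$.

As $\com_n$ is a cone, $\|X_n\|_F^2$ has a Gamma distribution of shape $n^2+n$. So $n^{-2}\|X_n\|_F^2\to1$ almost surely. By Theorem \ref{thmA}, $n^{-2}p\to\frac12\int|x|\,d\nu$. In view of \eqref{eqab}, it remains to check that this limit is $\eta$.

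For $t>0$, symmetry gives $G(it)=-iy$ with $y=\int t(t^2+x^2)^{-1}d\nu>0$. The equation $K(G(it))=it$ becomes
\[
t=k(y):=\frac1y-\frac{4y}{1+y^2}+\frac{2y}{4+y^2}=\frac{4-9y^2-y^4}{y(1+y^2)(4+y^2)}.
\]
The function $k$ decreases from $\infty$ to $0$ on $(0,y_0)$, and is negative afterwards. Therefore
\[
\frac12\int|x|\,d\nu=\frac1\pi\int_0^\infty\!\!\int\frac{x^2}{t^2+x^2}\,d\nu\,dt=\frac1\pi\int_0^{y_0}\big(yk(y)-1\big)k'(y)\,dy.
\]
A primitive of the last integrand is $\frac12yk^2-k-\frac12Q$, where
\[
Q(y)=-\frac1y-\frac{8y}{1+y^2}-\frac{2y}{4+y^2}+\frac{16}3\arctan y-\frac{23}3\arctan\frac y2
\]
satisfies $Q'=k^2$. This primitive tends to $0$ as $y\to0$. Since $k(y_0)=0$, the limit we want is $-Q(y_0)/(2\pi)=\eta$.
\end{proof}

\section{A Ginibre formula for commuting pairs}

Theorem \ref{thmC} rests on a feature of pairs that has no counterpart for a single matrix. The linear algebra in the next proof is that of a hyperk\"ahler quotient \cite{hklr}.

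\begin{lemma}\label{lemjac}
Let $X\in\com_n$, and suppose $X^1$ has distinct eigenvalues. Order the joint eigenvalues near $X$, so that $\lambda$ is a holomorphic map from a neighbourhood of $X$ in $\com_n$ to $\C^{2n}$. Then the restriction of $d\lambda$ to the orthogonal complement of its kernel has determinant of modulus $1$ in orthonormal bases.
\end{lemma}

\begin{proof}
Let ${\mathcal T}$ be the tangent space \eqref{eqtan}, and let ${\mathcal T}_0=\{([B,X^1],[B,X^2]):B\in{\mathbb M}_n\}$ be the tangent space to the orbit. On ${\mathbb M}_n^2$ define
\[
\omega(Z,W)=\tr(Z^1W^2-Z^2W^1),\qquad\cj W=\big((W^2)^*,-(W^1)^*\big).
\]
Then $\cj$ is anti-unitary, $\cj^2=-1$, and $\omega(Z,W)=\langle Z,\cj W\rangle$. Since
\[
\omega\big(([B,X^1],[B,X^2]),Z\big)=\tr\big(B([X^1,Z^2]-[X^2,Z^1])\big),
\]
the space ${\mathcal T}$ is the annihilator of ${\mathcal T}_0$ for $\omega$. In other words ${\mathcal T}=(\cj{\mathcal T}_0)^\perp$. So
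\[
{\mathcal H}:={\mathcal T}\ominus{\mathcal T}_0=({\mathcal T}_0+\cj{\mathcal T}_0)^\perp
\]
is invariant under $\cj$. It follows that the matrix of $\omega$ in an orthonormal basis of ${\mathcal H}$ is unitary.

Let $\Pi_1,\dots,\Pi_n$ be the spectral idempotents of $X$. The map $d\lambda$ annihilates ${\mathcal T}_0$, and sends $(\sum a_j\Pi_j,\sum b_j\Pi_j)$ to $(a_j,b_j)_{j\le n}$. By counting dimensions, these vectors form a complement to ${\mathcal T}_0$ in ${\mathcal T}$, and $\ker d\lambda={\mathcal T}_0$. As $\tr(\Pi_i\Pi_j)=\delta_{ij}$, we get
\[
\omega|_{\mathcal T}=\sum_{j=1}^nd\lambda_j^1\wedge d\lambda_j^2.
\]
Restricting to ${\mathcal H}$ and taking determinants gives $|\det(d\lambda|_{\mathcal H})|^2=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
The points in Lemma \ref{lemjac} have full measure, and each has $n!$ orderings of its eigenvalues. By (V3), the total Gaussian mass of $\com_n$ is $\pi^{n^2+n}\deg\com_n$. So the coarea formula gives \eqref{eqrho}, which we can write as
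\[
\rho_n(\lambda)=\frac{\Theta_{\orb_\lambda}(0,1)}{\pi^{2n}\,n!\deg\com_n}.
\]
Since $\orb_{s\lambda}=s\orb_\lambda$, we have $\Theta_{\orb_{s\lambda}}(0,1)=\Theta_{\orb_\lambda}(0,s^{-2})$. The monotonicity in \eqref{eqrho2} follows from (V3).

Let $X_0$ be the diagonal pair with entries $\lambda$. From $\|X\|_F^2\le2|\lambda|^2+2\|X-X_0\|_F^2$ and (V3), we get the lower bound:
\[
\Theta_{\orb_\lambda}(0,1)\ \ge\ 2^{n-n^2}e^{-2|\lambda|^2}\,\Theta_{\orb_\lambda}(X_0,\tfrac12)\ \ge\ 2^{n-n^2}e^{-2|\lambda|^2}.
\]
For the upper bound it suffices, by (V3), to show that $\deg\orb_\lambda\le n!\deg\com_n$. Let $\widetilde\com_n$ be the closure of the set of all $(X,\lambda)$ with $X\in\orb_\lambda$. This is a cone on which $|\lambda|\le\|X\|_F$. So the linear projection to $\com_n$ has no base points in projective space. It is generically $n!$-to-one, so $\deg\widetilde\com_n=n!\deg\com_n$. Finally, $\orb_\lambda\times\{\lambda\}$ is the intersection of $\widetilde\com_n$ with an affine subspace, and B\'ezout's inequality applies.
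\end{proof}

\section{Cones of small codimension}

\begin{lemma}\label{lemdom}
Let $X$ be a Gaussian point of a cone $Y\subseteq\C^p$ of pure codimension $k$, and let $\Gamma$ be an independent Gaussian point of $\C^p$. For $0<\varepsilon<1$, the law of $Z_\varepsilon=\sqrt{1-\varepsilon}\,X+\sqrt\varepsilon\,\Gamma$ is at most $\varepsilon^{-k}$ times the law of $\Gamma$.
\end{lemma}

\begin{proof}
With $m=p-k$, the density of $Z_\varepsilon$ at $y$ is
\[
\frac1{(\pi(1-\varepsilon))^m(\pi\varepsilon)^p\deg Y}\int_Y\exp\Big(-\frac{|x|^2}{1-\varepsilon}-\frac{|y-x|^2}\varepsilon\Big)dx.
\]
Completing the square turns this into
\[
\varepsilon^{-k}\,\frac{e^{-|y|^2}}{\pi^p}\cdot\frac{\Theta_Y\big((1-\varepsilon)y,\ \varepsilon(1-\varepsilon)\big)}{\deg Y},
\]
and the last factor is at most $1$ by (V3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
Apply Lemma \ref{lemdom} to $X=X_n$, with $k\le Cn$. Now $\Gamma$ is a tuple of independent Ginibre matrices. Write $\|\cdot\|$ for the largest operator norm in a tuple. For large $L$ we have the standard bound $\Prob(\|\Gamma\|>L\sqrt n)\le e^{-cL^2n}$. So we can fix $L$ such that, almost surely, $\|\Gamma\|$ and $\|Z_{1/2}\|$ are at most $L\sqrt n$ for all large $n$. Then $X=\sqrt2Z_{1/2}-\Gamma$ and $Z_{1/n}$ lie in the convex set ${\mathcal B}=\{\|\cdot\|\le4L\sqrt n\}$, and $\|X-Z_{1/n}\|_F=O(\sqrt n)$.

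Fix a $*$-polynomial $P$, and let $\beta$ be the real part of its trace at a free circular family. The function $\operatorname{Re}\frac1n\tr P(\cdot/\sqrt n)$ has Lipschitz constant $O(1/n)$ on ${\mathcal B}$ for the Frobenius norm. Extend it to a function $f$ on $\mnd$ with the same constant. By Voiculescu's theorem \cite{vo}, $f(\Gamma)\to\beta$ in probability. Gaussian concentration then gives $\Prob(|f(\Gamma)-\beta|>\delta)\le2e^{-c_\delta n^2}$ for large $n$. By Lemma \ref{lemdom},
\[
\Prob\big(|f(Z_{1/n})-\beta|>\delta\big)\le2n^{Cn}e^{-c_\delta n^2},
\]
which is summable. Since $f(X)-f(Z_{1/n})=O(n^{-1/2})$, we conclude that $f(X)\to\beta$ almost surely. Apply this to every $*$-monomial, and to $i$ times every $*$-monomial.
\end{proof}

\section{Notation}

\begin{tabular}{@{}ll}
$\mnd$ & $d$-tuples of complex $n$-by-$n$ matrices\\
$\com_n$, ${\mathfrak N}^2_n$ & commuting pairs, and commuting nilpotent pairs\\
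$\orb_\lambda$ & commuting pairs with distinct joint eigenvalues $\lambda_1,\dots,\lambda_n$\\
$M(X)$ & the self-commutator $\sum_r[X^r,(X^r)^*]$\\
$A_n$, $\nu_n$ & $\frac1nM(X_n)$ and its empirical spectral distribution\\
$R$, $K$, $\Lambda$ & the functions in \eqref{eqR}, and the primitive of $R$ vanishing at $0$\\
$\nu$, $b$ & the limit law and the right end of its support\\
$G_\mu$, $R_\mu$ & the Cauchy transform and $R$-transform of $\mu$\\
$I_n(\theta,A)$ & the rank one spherical integral\\
$\vol(Y)$, $\Theta_Y(x_0,t)$ & the Gaussian volumes of Subsection \ref{ssvol}
\end{tabular}

\begin{thebibliography}{99}
\bibitem{ba} V. Baranovsky. The variety of pairs of commuting nilpotent matrices is irreducible. {\em Transform. Groups} 6 (2001), 3--8.
\bibitem{bl} S. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. {\em Geom. Funct. Anal.} 10 (2000), 1028--1052.
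\bibitem{bp} M. Brion and C. Procesi. Action d'un tore dans une vari\'et\'e projective. In {\em Operator algebras, unitary representations, enveloping algebras, and invariant theory}, Progr. Math. 92, Birkh\"auser, 1990.
\bibitem{bg} A. Bufetov and V. Gorin. Representations of classical Lie groups and quantized free convolution. {\em Geom. Funct. Anal.} 25 (2015), 763--814.
\bibitem{ch} E. M. Chirka. {\em Complex analytic sets}. Kluwer, 1989.
\bibitem{cdkw} M. Christandl, B. Doran, S. Kousidis and M. Walter. Eigenvalue distributions of reduced density matrices. {\em Comm. Math. Phys.} 332 (2014), 1--52.
\bibitem{gzj} A. Garbali and P. Zinn-Justin. Shuffle algebras, lattice paths and the commuting scheme. arXiv:2110.07155.
\bibitem{gh} A. Guionnet and J. Husson. Large deviations for the largest eigenvalue of Rademacher matrices. {\em Ann. Probab.} 48 (2020), 1436--1465.
\bibitem{gm} A. Guionnet and M. Ma\"{\i}da. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. {\em J. Funct. Anal.} 222 (2005), 435--490. See Theorems 1.2 and 1.6 of arXiv:math/0406121.
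\bibitem{hklr} N. Hitchin, A. Karlhede, U. Lindstr\"om and M. Ro\v{c}ek. Hyperk\"ahler metrics and supersymmetry. {\em Comm. Math. Phys.} 108 (1987), 535--589.
\bibitem{kk} K. Kaveh and A. G. Khovanskii. Convex bodies associated to actions of reductive groups. {\em Mosc. Math. J.} 12 (2012), 369--396. arXiv:1001.4830.
\bibitem{kl} B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315.
\bibitem{kn} A. Knutson. Some schemes related to the commuting variety. {\em J. Algebraic Geom.} 14 (2005), 283--294.
\bibitem{kzj} A. Knutson and P. Zinn-Justin. A scheme related to the Brauer loop model. {\em Adv. Math.} 214 (2007), 40--77.
\bibitem{mcc} J. E. McCarthy. Random commuting matrices. arXiv:2305.20029.
\bibitem{ms} E. Miller and B. Sturmfels. {\em Combinatorial commutative algebra}. Springer, 2005.
\bibitem{mt} T. S. Motzkin and O. Taussky. Pairs of matrices with property L. II. {\em Trans. Amer. Math. Soc.} 80 (1955), 387--401.
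\bibitem{ns} A. Nica and R. Speicher. Commutators of free random variables. {\em Duke Math. J.} 92 (1998), 553--592.
\bibitem{ok} A. Okounkov. Brunn--Minkowski inequality for multiplicities. {\em Invent. Math.} 125 (1996), 405--411.
\bibitem{ok2} A. Okounkov. Why would multiplicities be log-concave? arXiv:math/0002085.
\bibitem{pr} A. Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{ro} W. Rossmann. Equivariant multiplicities on complex varieties. {\em Ast\'erisque} 173--174 (1989), 313--330.
\bibitem{vo} D. Voiculescu. Limit laws for random matrices and free products. {\em Invent. Math.} 104 (1991), 201--220.
\end{thebibliography}

\end{document}
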